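# Discrete Flows Are Harder to Discretize Than Discrete Diffusions: Tight Bounds for Corrected Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete flow models (DFMs) extend discrete diffusion by allowing any source distribution and any coupling between source and data. For masked and uniform diffusion, Euler-type samplers need a number of steps nearly linear in the dimension $D$. We show that this guarantee fails for flows. With a source that is independent of the data but correlated across tokens, the Euler sampler can require $\tilde\Omega(D^2)$ steps, even with the exact posterior and a polynomial vocabulary. More generally, we determine the worst-case iteration complexity of the $J$-stage corrected sampler up to logarithmic factors. It is $D$ for product sources, $D^{1+1/(2J)}$ for sources with token-wise noise under arbitrary couplings, and $D^{1+1/J}$ for arbitrary sources. Location correction is therefore polynomially faster than the Euler sampler in the worst case. All three upper bounds follow from one non-asymptotic inequality. It needs no regularity of the posterior in time and also covers metric-induced paths.

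## 1 Introduction

Discrete flow models (Campbell et al., 2024; Gat et al., 2024; Shaul et al., 2025) transport a source distribution to the data distribution with a continuous-time Markov chain (CTMC). Their advantage over discrete diffusion is freedom of design: the source may be structured, it may be paired with the data, and the probability path need not come from a noising process. The cost of this freedom at sampling time has not been determined.

Wan et al. (2026) proved an $\tilde O(D^2)$ iteration bound for the Euler sampler. They also introduced a location-corrected sampler, which calls the network again after the first jump of each step. For a time-independent posterior they obtained $\tilde O(D^{3/2})$, and they sketched the bound $\tilde O(D^{1+1/J})$ for $J$ stages. For a time-dependent posterior their worst-case bound remained quadratic. Their paths have product sources, and for the masked and uniform sources, tau-leaping is now known to need only $\tilde O(D)$ steps (Dmitriev et al., 2026a). One might therefore expect that all superlinear exponents are artifacts of the analysis, and that location correction gains nothing in the dimension.

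We prove that the exponent $1+1/J$ is exactly right once the source may be correlated. The reason is that a flow can forget. Along a diffusion, information about the data only accumulates, so few jumps can change the predictions for many other tokens. In a flow, a jump reveals a data token and also erases a source token. We balance these two effects so that, throughout a long time window, updating just two tokens from one network call causes a permanent error with constant probability.

**Contribution.**

1. We construct a source, independent of the data, for which the $J$-stage sampler needs $\tilde\Omega(D^{1+1/J})$ steps and the Euler sampler needs $\tilde\Omega(D^2)$ (Theorem 3). The bound concerns the output distribution under the exact posterior, and it applies to every time grid.
2. We prove a matching upper bound for all sources and couplings (Theorem 1). The time dependence of the posterior costs only $\tilde O(D/\varepsilon)$ steps, which removes the obstacle identified by Wan et al. (2026).
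3. We show that token-wise noise in the source lowers the exponent to $1+1/(2J)$, and that this is tight (Proposition 1 and Theorem 2). The same upper exponent holds for metric-induced paths with a fixed stopping time.

The proofs are in the Appendix.

## 2 Discrete Flow Models and Multistage Samplers

### 2.1 Discrete Flow Models

Let $\mathcal S$ be a finite vocabulary. Let $Z=(Z_0,Z_1)\in\mathcal S^D\times\mathcal S^D$ be a source–data pair with an arbitrary joint law, called the *coupling*. Given $Z$, the tokens are independent CTMCs. Token $d$ has marginals $p_t^d(\cdot\mid Z^d)$ and rates $Q_t^d(x^d,a\mid Z_1^d)$, which are continuous on $[0,T]$. Here $T=1-\delta$ and $0<\delta\le1/4$.

Write $p_t$ for the law of the whole sequence at time $t$, and $p^d_{1|t}(\cdot\mid x)$ for the posterior of $Z_1^d$. The *exact flow* $X(t)$ starts from $p_0$ and changes token $d$ to $a\ne x^d$ at rate
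$$Q_t^d(x,a)=\sum_{z}Q_t^d(x^d,a\mid z)\,p^d_{1|t}(z\mid x).\tag{1}$$
It satisfies $X(t)\sim p_t$ (Campbell et al., 2024; Gat et al., 2024).

Our main example is the *mixture path*
$$p_t^d(\cdot\mid z_0,z_1)=(1-t)\delta_{z_0}+t\delta_{z_1},\qquad Q_t^d(x^d,a\mid z_1)=\frac{\delta_{z_1}(a)}{1-t}.\tag{2}$$
We distinguish two special kinds of source.

- A *product source* has independent tokens and is independent of the data.
- A *$\rho$-noisy source* is obtained from any coupling by replacing each source token, independently with probability $\rho$, by a fresh draw from a fixed law $\nu^d$.

### 2.2 Multistage Corrected Samplers

Fix a grid $0=t_0\le t_1<\dots<t_K=T$ and a posterior model $\hat p$.

**Definition 1 ($J$-stage sampler).** Start from $p_0$. In each step, call the network at the left endpoint and immediately after each of the first $J-1$ jumps. Let $\sigma$ be the time of the latest call. A token that has jumped since $\sigma$ stays fixed. Every other token uses the rate (1), with $\hat p^d_{1|\sigma}(\cdot\mid X(\sigma))$ in place of the posterior.

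The part of a step that follows its $J$-th call is its *last stage*. The sampler makes at most $JK$ calls.

On the mixture path, $J=1$ and $J=2$ give the time-corrected and location-corrected samplers of Wan et al. (2026). These samplers are invariant under reparametrization of time, so the linear schedule in (2) is no restriction for them. The *Euler sampler* is the case $J=1$ with the factor $1/(1-t)$ also frozen at the left endpoint.

## 3 Non-Asymptotic Error Bound

Our only assumption concerns the single-token path, which the user designs.

**Assumption 1 (Speed).** There is a continuous function $M_t$ on $[t_1,T]$ such that, for all $d$, all $z=(z_0,z_1)$ and all $x\in\mathcal S$,
$$\sum_{a\ne x}Q^d_t(x,a\mid z_1)\le M_t,\qquad \sum_{a\ne x}p^d_t(a\mid z)\,Q^d_t(a,x\mid z_1)\le M_t\,p^d_t(x\mid z).$$

The mixture path satisfies this with $M_t=1/(t(1-t))$.

Let $\phi_t(x)$ be the vector with entries $p^d_{1|t}(z\mid x)^{1/2}$, indexed by $(d,z)$. Define $\hat\phi_t(x)$ in the same way from the network, and $\phi_t^{-j}(x)$ from the posterior given all tokens except $x^j$. Set
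$$e_t=\mathbb E_{x\sim p_t}\|\phi_t(x)-\hat\phi_t(x)\|^2,\qquad \Gamma_t=\sum_{j=1}^D\mathbb E_{x\sim p_t}\|\phi_t(x)-\phi_t^{-j}(x)\|^2 .$$
The quantity $e_t$ is at most the excess cross-entropy under the training distribution. We call $\Gamma_t$ the *total influence*. Finally, put
$$h_k=\int_{t_k}^{t_{k+1}}M_t\,dt,\qquad \Lambda=\int_{t_1}^TM_t\,dt,\qquad \mathcal I=\int_{t_1}^TM_t\Gamma_t\,dt,$$
$$\varepsilon_{\rm Est}^2=\sum_{k\ge1}h_ke_{t_k}+\int_{t_1}^TM_te_t\,dt,\qquad \xi=D\int_0^{t_1}\max_{d,x,z}\sum_{a\ne x}Q_t^d(x,a\mid z)\,dt .$$

**Theorem 1 (Multistage sampler).** *Suppose that Assumption 1 holds and that $h_k\le h\le1/D$ for all $k\ge1$. For every coupling and every $J\ge1$, the output law $\hat p_T$ of the $J$-stage sampler satisfies*
$$TV(p_T,\hat p_T)^2\le C\Big\{(Dh)^J\Big(\Lambda+\frac{\mathcal I}{D}\Big)+\Lambda(Dh)^2+\xi+\varepsilon_{\rm Est}^2\Big\},$$
*where $C$ is an absolute constant. On the mixture path, the bound with $J=1$ also holds for the Euler sampler.*

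The term $\Lambda(Dh)^2$ is the entire cost of freezing the time argument of the posterior. The data enter the discretization error only through $\mathcal I$.

**Proposition 1 (Total influence).** *Let $B=\log(e|\mathcal S|/\delta)$.*

*(a) For every flow, $\Gamma_t\le2D^2$.*

*(b) Suppose that $p_t^d(\cdot\mid z)\ge\rho\,\nu^d$ for all $d$ and $z$, for some laws $\nu^d$ and some $\rho\in(0,1)$. Then $\Gamma_t\le(2+\log|\mathcal S|)D^{3/2}\rho^{-1/2}$.*

*(c) For the mixture path with a $\rho$-noisy source, $\Gamma_t\le2BD^{3/2}\rho^{-1/2}$ for $0<t\le T$.*

*(d) For the mixture path with a product source, $\mathcal I\le DB^2$.*

**Iteration complexity.** For the mixture path, take $t_1=\varepsilon^2/D$ and make all $h_k$ equal. Then $\xi\le2\varepsilon^2$ and $\Lambda\le\log(D/(\varepsilon^2\delta))$. Table 1 lists the number of steps that gives total variation error $O(\varepsilon+\varepsilon_{\rm Est})$.

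**Table 1.** Iteration complexity of the $J$-stage sampler on the mixture path. The Euler sampler obeys the bounds for $J=1$. Tildes hide logarithms of $D$, $|\mathcal S|$, $1/\delta$ and $1/\varepsilon$. The lower bounds are for fixed $J$ and small constant $\varepsilon$.

| Source | Upper bound | Lower bound |
|---|---|---|
| Product | $\tilde O(D\varepsilon^{-2/J}+D/\varepsilon)$ | $\Omega(D)$ |
| $\rho$-noisy, any coupling | $\tilde O(D^{1+\frac1{2J}}\rho^{-\frac1{2J}}\varepsilon^{-2/J}+D/\varepsilon)$ | $\Omega(D^{1+\frac1{2J}})$ for $\rho=\frac12$ |
| Arbitrary, independent of the data | $\tilde O(D^{1+\frac1J}\varepsilon^{-2/J}+D/\varepsilon)$ | $\tilde\Omega(D^{1+\frac1J})$ |
| Arbitrary, any coupling | $\tilde O(D^{1+\frac1J}\varepsilon^{-2/J}+D/\varepsilon)$ | $\Omega(D^{1+\frac1J})$ |

**Remark 1 (Metric-induced paths).** Let $\mathsf d$ be a metric on $\mathcal S$ of diameter one, and let $\lambda_t$ increase from $\lambda_0=0$. Shaul et al. (2025) use $p_t^d(a\mid z_1)\propto e^{-\lambda_t\mathsf d(a,z_1)}$ with the rate $\dot\lambda_t\,p^d_t(a\mid z_1)[\mathsf d(x,z_1)-\mathsf d(a,z_1)]_+$. Assumption 1 holds with $t_1=0$ and $M_t=\dot\lambda_t$, and Proposition 1(b) holds with $\rho=e^{-\lambda_T}$. For a fixed path, stopping time and accuracy, $O(D^{1+1/(2J)})$ steps therefore suffice for every data distribution.

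## 4 Lower Bounds

In this section the path is (2) and the sampler uses the exact posterior. It is either the $J$-stage sampler or the Euler sampler, for which we set $J=1$. The grid is arbitrary and is fixed before the instance is chosen. The constant $c_J>0$ depends only on $J$, and $D$ is sufficiently large in terms of $J$. All the data distributions have full support, so the posterior is defined at every state the sampler reaches.

### 4.1 General Couplings

**Theorem 2 (Bounded vocabulary).** *For every grid with $K$ steps, there is a coupling with $|\mathcal S|\le14$ and $TV(p_T,\hat p_T)\ge c_J$ in each of the following cases.*

*(a) $K\le c_JD$. Here the source can be taken to be a product source.*

*(b) $K\le c_JD^{1+1/(2J)}$. Here the source can be taken to be $\frac12$-noisy.*

*(c) $K\le c_JD^{1+1/J}$.*

For (c), the $D$ source bits and $D$ data bits satisfy $D$ random parity checks. Every state hides exactly $D$ bits, so its linear system is square at all times. A single jump drawn from the posterior keeps the system solvable. Two jumps drawn independently make it unsolvable with constant probability.

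For (b), noise turns the number of hidden bits into a random walk. The system is then nearly square for a $D^{-1/2}$ fraction of the time.

### 4.2 Independent Source and Data

The mechanism above appears to need a dependent coupling. Our main result shows that it does not.

**Theorem 3 (Correlated source).** *For every grid with*
$$K\le c_J\big(D/\log^8D\big)^{1+1/J}$$
*steps, there are independent $Z_0$ and $Z_1$, over a vocabulary of size at most $D^4$, such that $TV(p_T,\hat p_T)\ge c_J$. The source can be taken to be a product over blocks of $O(\log^2D)$ tokens.*

The construction makes the source and the data dependent *given the state*. Suppose that a group of tokens repeats one label in the source and another label in the data. Near $t=1/2$, the group shows both labels but does not show which is which.

Several such groups reveal the sum $u+\alpha$ of a source bit $u$ and a data bit $\alpha$, while hiding each bit. One further source token displays the key $u$. When that token jumps, the key disappears and the state forgets $\alpha$. This reproduces the square system of Theorem 2(c).

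**Remark 2 (Value of location correction).** For independent source and data, the worst-case number of network calls is $\tilde\Theta(D^2)$ for the Euler and time-corrected samplers, and $\tilde\Theta(D^{3/2})$ for the location-corrected sampler. Each further stage strictly lowers the exponent.

## 5 Related Work

**Upper bounds.** Nearly linear or data-adaptive bounds for masked and uniform diffusion appear in Li and Cai (2025), Chen et al. (2025), Dmitriev et al. (2026a,b) and Chen and Wang (2026). The first row of Table 1 is their counterpart for corrected samplers, and we include it for comparison. For flows built from random-walk bridges, Pham et al. (2026) obtain $\tilde O(D^2/\varepsilon^2)$. Uniformization (Chen and Ying, 2024) avoids discretization error by giving up parallel updates.

Bounding correlations by the derivative of a conditional entropy is a standard idea (Montanari, 2008). To get a bound at each fixed time, we combine it with the Cauchy–Schwarz argument that bounds the total influence of a monotone Boolean function (O'Donnell, 2014).

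**Lower bounds.** Wan et al. (2026) bound the one-step KL divergence between path measures from below. Dmitriev et al. (2026a) prove a linear lower bound for tau-leaping. Liang et al. (2026) use shared bits to show that the masked Euler sampler can need order $D\min\{D,\log|\mathcal S|\}$ steps. That bound is quadratic only for exponentially large vocabularies. Our Lemma 4 adapts their example.

Codes give hard instances for diffusion in Chen et al. (2025) and Chen and Wang (2026). There the path crosses a decoding threshold, whereas our flows remain at one. The idea of revealing a sum while hiding its terms comes from computation and secrecy over multiple-access channels (Nazer and Gastpar, 2007; He and Yener, 2013).

## 6 Conclusion and Future Work

We have determined the dimension dependence of the Euler and corrected samplers on the mixture path, up to logarithmic factors. Correlated sources can square the number of Euler steps. Location correction and source noise each reduce the exponent, by amounts that we have shown to be tight.

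Our lower bounds concern these samplers and do not apply to arbitrary algorithms. Indeed, Theorem 1 with $J=\lceil\log D\rceil$ gives $\tilde O(D/\varepsilon)$ calls for every coupling. It remains open whether Theorem 3 holds for a bounded vocabulary, and whether the exponent in Remark 1 is tight for some metric.

## References

- Campbell, A., Yim, J., Barzilay, R., Rainforth, T., and Jaakkola, T. Generative flows on discrete state-spaces. ICML, 2024.
- Chen, H. and Ying, L. Convergence analysis of discrete diffusion model: Exact implementation through uniformization. 2024.
- Chen, S., Cong, K., and Li, J. Optimal inference schedules for masked diffusion models. 2025.
- Chen, S. and Wang, L. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- Dmitriev, D., Huang, Z., and Wei, Y. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008, 2026a.
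- Dmitriev, D., Huang, Z., and Wei, Y. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026b.
- Gat, I., et al. Discrete flow matching. NeurIPS, 2024.
- He, X. and Yener, A. Strong secrecy and reliable Byzantine detection in the presence of an untrusted relay. IEEE Trans. Inf. Theory, 2013.
- Jacod, J. and Shiryaev, A. N. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.
- Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. Ann. Statist., 1983.
- Kabanov, Y. M., Liptser, R. S., and Shiryaev, A. N. On the variation distance for probability measures defined on a filtered space. Probab. Theory Related Fields, 1986.
- Li, G. and Cai, C. A convergence theory for diffusion language models: An information-theoretic perspective. 2025.
- Liang, Y., Tan, Z., Shroff, N., and Liang, Y. Sharp convergence rates for masked diffusion models. arXiv:2602.22505, 2026.
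- Montanari, A. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- Nazer, B. and Gastpar, M. Computation over multiple-access channels. IEEE Trans. Inf. Theory, 2007.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Pham, L.-T.-N., Conforti, G., Ren, Z., and Durmus, A. Convergence guarantees of discrete flow matching. arXiv:2605.08882, 2026.
- Shamir, A. How to share a secret. Commun. ACM, 1979.
- Shaul, N., et al. Flow matching with general discrete paths: A kinetic-optimal perspective. ICLR, 2025.
- Wan, Z., Ouyang, Y., Xie, L., Zha, H., Fang, F., and Cheng, G. Corrected samplers for discrete flow models. arXiv:2601.22519, 2026.

---

# Appendix

Appendix A contains two general lemmas. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A Auxiliary Lemmas

**Lemma 1 (Comparison of jump processes).** *Let $\mathbb P$ and $\hat{\mathbb P}$ be the laws of two jump processes on a finite set. Suppose that they have the same initial law, and that they jump to $y$ at bounded predictable rates $q_t(y)$ and $\hat q_t(y)$.*

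*(a) For an absolute constant $C$,*
$$TV(\mathbb P,\hat{\mathbb P})^2\le C\,\mathbb E_{\mathbb P}\int_0^T\sum_y\big(\sqrt{q_t(y)}-\sqrt{\hat q_t(y)}\big)^2dt.$$

*(b) For a stopping time $\tau\le T$, the laws of the stopped processes are within total variation distance $\mathbb E_{\mathbb P}\int_0^\tau\sum_y|q_t(y)-\hat q_t(y)|\,dt$.*

Part (a) is the Hellinger-process bound of Kabanov et al. (1986); see also Jacod and Shiryaev (2003, Section V.4). Part (b) follows by letting the two processes jump together at the smaller of the two rates until they separate.

**Lemma 2 (Influence under noise).** *Let $(W,X_+)$ be a pair of finite random variables, where $X_+$ has $D$ coordinates. Obtain $X$ by replacing each coordinate $j$ of $X_+$, independently with probability $\theta\in(0,1)$, by a fresh draw from $\nu^j$. Put $V=-\log\mathbb P(W\mid X)$ and $f(\theta)=\mathbb EV=H(W\mid X)$. Then*
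$$\sum_jI(W;X^j\mid X^{-j})\le(1-\theta)f'(\theta)\le\sqrt{D\,\mathbb EV^2/\theta}.$$

*Proof.* Give coordinate $j$ its own replacement probability $\theta_j$. The joint law is affine in $\theta_j$, and conditional entropy is concave in the joint law. Hence $f$ is concave in $\theta_j$. At $\theta_j=1$ it equals $H(W\mid X^{-j})$, so
$$I(W;X^j\mid X^{-j})\le(1-\theta)\,\partial_jf.$$
Summing over $j$ gives the first inequality.

Let $m$ be the number of replaced coordinates, and let $s=(m-D\theta)/(\theta(1-\theta))$. The derivative of $\log\mathbb P_\theta(W\mid X)$ has mean zero, so $f'(\theta)=\mathbb E[sV]$. Since $\mathbb Es^2=D/(\theta(1-\theta))$, the Cauchy–Schwarz inequality gives the second inequality. ∎

## B Proof of Convergence Results

### B.1 Proof of Theorem 1

All expectations are under the exact flow.

**Step 0. Bounding the flux.** Average Assumption 1 over $Z$. For every state $x$ and token $j$, the flux out of $x$ through token $j$ and the flux into $x$ through token $j$ are both at most $M_tp_t(x)$. Hence the exact flow and its time reversal have total jump rates at most $DM_t$.

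The forward equation also gives $|\partial_tp_t^d(\cdot\mid z)|\le M_tp_t^d(\cdot\mid z)$. In particular, all supports are constant on $[t_1,T]$.

**Step 1. Decomposing the error.** We apply Lemma 1(a). The interval $[0,t_1]$ contributes at most $2\xi$.

Fix a later step $[t_k,t_{k+1}]$. Call a jump *late* if at least $J-1$ jumps precede it in this step, and let $m_{\rm late}$ be the number of late jumps. Every jump after the latest call $\sigma$ is late.

A token that has jumped since $\sigma$ contributes at most $M_t$ to the integrand. For the other tokens, we use that $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex and homogeneous, and hence subadditive. By (1), the integrand is at most
$$M_t\big\{m_{\rm late}+\|\phi_t(X(t))-\hat\phi_\sigma(X(\sigma))\|^2\big\}.$$
Following the path from $\sigma$ to $t$, we bound the norm by $G_1+G_2+G_3$, where
$$G_1=\int_{t_k}^{t_{k+1}}\|\partial_u\phi_u(X(u))\|\,du,\qquad G_2=\sum_{u\text{ late}}\|\phi_u(X(u))-\phi_u(X(u-))\|,$$
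and $G_3$ is the maximum of $\|\phi_u(X(u))-\hat\phi_u(X(u))\|$ over $u=t_k$ and the jump times $u$ in the step. The step therefore contributes at most
$$h_k\,\mathbb E\big[m_{\rm late}+3G_1^2+3G_2^2+3G_3^2\big].\tag{3}$$

**Step 2. Bounding the time error.** Let $s=\sum_d\partial_u\log p_u^d(x^d\mid Z^d)$. Under the joint law of $Z$ and the state $x$ at time $u$, its terms are independent and centered given $Z$. Each is bounded by $M_u$, so $\mathbb Es^2\le DM_u^2$.

Bayes' rule gives
$$\partial_u\log p^d_{1|u}(z\mid x)=\mathbb E[s\mid Z_1^d=z,x]-\mathbb E[s\mid x].\tag{4}$$
Thus $4\sum_z\big(\partial_u\,p^d_{1|u}(z\mid x)^{1/2}\big)^2\le\mathbb E[s^2\mid x]$. Summing over $d$ gives $\mathbb E\|\partial_u\phi_u(X(u))\|^2\le D^2M_u^2/4$. By Minkowski's inequality,
$$\mathbb EG_1^2\le(Dh)^2/4.$$

**Step 3. Bounding the location error.** Let $m$ be the number of jumps in the step. By the Cauchy–Schwarz inequality,
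$$m_{\rm late}+3G_2^2\le m\sum_{u\text{ late}}g_u(X(u-),X(u)),\qquad g_u(x,y)=1+3\|\phi_u(y)-\phi_u(x)\|^2.$$
By the Markov property, the right side has expectation
$$\int_{t_k}^{t_{k+1}}\sum_{x\ne y}p_u(x)Q_u(x,y)\,g_u(x,y)\;\mathbb E\big[(1+m^-+m^+)\mathbf 1\{m^-\ge J-1\}\big]\,du.$$
Here $m^-$ counts the earlier jumps given $X(u)=x$, and $m^+$ independently counts the later jumps given $X(u)=y$. By Step 0, both are stochastically dominated by a Poisson variable of mean $Dh\le1$. The inner expectation is therefore at most $3(Dh)^{J-1}$.

If $x$ and $y$ differ only at token $j$, then $\phi_u^{-j}(x)=\phi_u^{-j}(y)$. Hence
$$\|\phi_u(y)-\phi_u(x)\|^2\le2\|\phi_u(x)-\phi_u^{-j}(x)\|^2+2\|\phi_u(y)-\phi_u^{-j}(y)\|^2.$$
Apply the outgoing flux bound to the first term and the incoming flux bound to the second. This gives
$$\mathbb E[m_{\rm late}+3G_2^2]\le3(Dh)^{J-1}\int_{t_k}^{t_{k+1}}M_u(D+12\Gamma_u)\,du .$$

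**Step 4. Deriving the final bound.** Bound the maximum in $G_3^2$ by a sum. The incoming flux bound gives
$$\mathbb EG_3^2\le e_{t_k}+D\int_{t_k}^{t_{k+1}}M_ue_u\,du.$$
Substitute the three estimates into (3), sum over $k$, and use $Dh\le1$. This proves the bound for the $J$-stage sampler.

The Euler rates are the one-stage rates multiplied by $(1-t)/(1-t_k)\in[e^{-h},1]$. By the triangle inequality, this at most doubles the integrand and adds $O(DM_th^2)$. The term $\Lambda(Dh)^2$ absorbs the addition. ∎

### B.2 Proof of Proposition 1

Part (a) holds because a squared Hellinger distance is at most $2$.

A squared Hellinger distance is also at most the KL divergence, so
$$\Gamma_t\le\sum_{d}\sum_jI(Z_1^d;X^j\mid X^{-j}),$$
where $X$ is the state at time $t$ under the conditional construction. We apply Lemma 2 with $W=Z_1^d$. Note that $\mathbb P(V>y)\le|\mathcal S|e^{-y}$.

**(b)** Given $Z$, draw the coordinates of $X_+$ independently from $(p_t^j(\cdot\mid Z^j)-\rho\nu^j)/(1-\rho)$, and take $\theta=\rho$. The tail bound gives $(\mathbb EV^2)^{1/2}\le\log|\mathcal S|+\sqrt2$, which proves (b).

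**(c)** Condition on the source before the noise is applied. The representation in (b) then holds with $\theta=\rho(1-t)$.

On the mixture path, token $d$ shows $Z_1^d$ unless a coin of bias $1-t$ selects the source. The entropy of this coin is at most $(1-t)\log(e/(1-t))$. Consequently,
$$\mathbb EV=H(Z_1^d\mid X)\le(1-t)B.\tag{5}$$
The tail bound gives $\mathbb E[V(V-B)_+]\le\delta(2+B)/e\le2\delta B^2$. Therefore
$$\mathbb EV^2\le B\,\mathbb EV+2\delta B^2\le3(1-t)B^2,$$
and Lemma 2 proves (c).

**(d)** Take $X_+=Z_1$ and $\theta=1-t$, and let $F(t)=\sum_dH(Z_1^d\mid X)$. The first inequality of Lemma 2 gives $\Gamma_t\le-tF'(t)$. Integrating by parts and using (5),
$$\mathcal I\le\int_{t_1}^T\frac{-F'(t)}{1-t}\,dt\le\frac{F(t_1)}{1-t_1}+\int_{t_1}^T\frac{F(t)}{(1-t)^2}\,dt\le DB\Big(1+\log\frac1\delta\Big)\le DB^2.\qquad∎$$

## C Proof of Lower Bounds

### C.1 Preliminary Reductions

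Given a coupling $\pi^\circ$, call a state *impossible* if it has probability zero at times $t\in(0,1)$. This property does not depend on $t$. Run the sampler with the posterior of $\pi^\circ$. We say that it *derails* if it calls the network at an impossible state or outputs one.

**Lemma 3 (Errors can be made permanent).** *Suppose that the sampler derails on $\pi^\circ$ with probability $q>0$. Double the vocabulary by adding new symbols, and let*
$$\pi=(1-\eta)\pi^\circ+\eta\,\big(p_0\otimes\mathrm{Unif}(\mathcal S^D)\big).$$
*For all sufficiently small $\eta>0$, the sampler with the exact posterior of $\pi$ has $TV(p_T,\hat p_T)\ge q/3$.*

*Proof.* As $\eta\to0$, the posterior at every possible state converges to that of $\pi^\circ$. By Lemma 1(b) and dominated convergence, the sampler for $\pi$ reaches a call or an output at an impossible state with probability $q-o(1)$.

At such a state $x$, only the second component of $\pi$ contributes. The posterior of $Z_1^d$ is then constant on $\mathcal S\setminus\{x^d\}$. So the next jump, if there is one, writes a new symbol with probability at least $1/2$. A new symbol cannot come from the source, so that token has rate zero from then on.

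The output is therefore impossible for $\pi^\circ$ with probability at least $q/2-o(1)$. This event has $p_T$-probability at most $\eta$. ∎

Passing from $\pi^\circ$ to $\pi$ preserves product sources, noisy sources, and independence of source and data. It therefore suffices to make the sampler derail with probability at least $c_J$.

Call a token *visible* if its source and data values lie in disjoint sets. Until the sampler derails, a visible token jumps at most once, with a hazard that does not depend on the state. We may therefore draw the jump times of the visible tokens in advance. They are i.i.d., with density between $1/3$ and $3$ on $[0,2/3]$. This also holds for the Euler sampler.

Let $\Delta_k$ be the length of $[t_k,t_{k+1}]\cap[0,2/3]$.

**Lemma 4 (Coarse grids).** *There is a constant $C_J$ with the following property. If $D\sum_k\Delta_k^2\ge C_J$, then the sampler derails with probability at least $1/4$ on an instance with a masked source and binary data.*

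*Proof.* Let the data consist of independent pairs of equal fair bits, with one extra bit if $D$ is odd. Call a step long if $\Delta_k\ge C_J/(2D)$. The long steps satisfy $\sum\Delta_k^2\ge C_J/(2D)$. Split the part of each long step in $[0,2/3]$ into two halves, and split the pairs into two sets of nearly equal size.

A given pair has both jumps in the second half of one long step with probability at least $C_J/(72D)$. For large $C_J$, some pair in the first set does so with probability at least $3/4$. Fix such a pair and its step.

The number of tokens from the second set that jump in the first half of this step is binomial, with mean at least $C_J/36$. For large $C_J$, it is at least $J-1$ with probability at least $3/4$. The two bits of the pair are then drawn independently in the last stage, unless the sampler has already derailed. They disagree with probability $1/2$. ∎

We call a grid *fine* if $D\sum_k\Delta_k^2<C_J$.

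**Lemma 5 (Crowded steps).** *Take $n$ i.i.d. times with density in $[1/3,3]$ on an interval $I$ of length $w$. There is $a_J>0$ such that the following holds whenever $nw$ is large in terms of $J$. If the interior of $I$ contains at most $a_J(nw)^{1+1/J}$ grid points, then with probability at least $0.99$, some $J+1$ of the times lie in $I$ and in a single step.*

*Proof.* Let $m=\lceil a_J(nw)^{1+1/J}\rceil$. For large $nw$ we have $m\ge3nw$. Divide $I$ into $2m$ equal cells. At least $m$ of them lie within a single step.

Each cell receives at least $J+1$ of the times with probability at least $b_J(nw/m)^{J+1}$, where $b_J>0$ depends only on $J$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability that several counts are all at most $J$ is at most the product of the individual probabilities. The probability that all $m$ cells fail is thus at most $\exp(-b_J/(2a_J)^J)$. This is below $0.01$ for small $a_J$. ∎

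**Lemma 6 (Nearly square systems).** *Let $A$ be a uniformly random binary matrix with $N$ rows and columns $A_i$. Let $U$ and $U'$ be sets of column indices with $|U|\ge N-1$ and $|U'|\le N$. Let $i$ and $i'$ be distinct elements of $U\setminus U'$. With probability at least $2^{-9}$,*
$$A_i\in W:=\mathrm{span}\{A_l:l\in U\setminus\{i\}\}\quad\text{and}\quad A_i\notin W':=\mathrm{span}\{A_l:l\in U'\}.\tag{6}$$

*Proof.* Any $N-1$ vectors lie in a hyperplane, so $W'$ is a proper subspace with probability at least $1/2$. The column $A_{i'}\in W$ is independent of $W'$. Hence $W\not\subseteq W'$ with probability at least $1/4$.

The expected number of nonzero vectors orthogonal to $W$ is at most $4$. So $W$ has codimension at least $6$ with probability at most $4/63<1/8$.

With probability at least $1/8$, we therefore have $|W\setminus W'|\ge|W|/2\ge2^{N-6}$. The column $A_i$ is uniform and independent of $(W,W')$. ∎

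### C.2 Proof of Theorem 2

Since $\sum_k\Delta_k^2\ge4/(9K)$, part (a) follows from Lemmas 3 and 4. A masked source is also $\frac12$-noisy, so for (b) and (c) we may assume that the grid is fine.

**Step 1. Constructing the coupling.** Put $n=D$. Let $r=1$ for (c) and $r=2$ for (b), and put $N=rn$. Let $A$ be a uniformly random binary matrix of size $N\times(r+1)n$. Draw $(\alpha,\beta)$ uniformly from its kernel, where $\alpha_b\in\mathbb F_2^r$ and $\beta_b\in\mathbb F_2$ for $b=1,\dots,n$.

Token $b$ has source value $\alpha_b$ and data value $\beta_b$, written in disjoint alphabets. When $r=2$, each source token is independently replaced by a mask with probability $1/2$. At most seven symbols are used.

A state displays some of the bits of $(\alpha,\beta)$. It is possible exactly when the equation $A(\alpha,\beta)=0$ can be solved for the hidden bits. The posterior is then uniform on the solutions.

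For $r=1$, there are always $N$ hidden bits. For $r=2$, there are $N+\sum_b\zeta_b$. The sum runs over the tokens that have not jumped, with $\zeta_b=1$ for a masked token and $\zeta_b=-1$ otherwise.

**Step 2. Derailing in a critical stage.** Call a last stage *critical* if at least two tokens jump in it, at least $N-1$ bits are hidden at its start, and at most $N$ bits are hidden at its end. This property depends only on the jump times and the masks, which are independent of $A$.

Condition on the jump times and the masks, and suppose that a critical stage exists. Let $U$ and $U'$ index the hidden bits at its start and at its end. Let $i$ and $i'$ index the bits $\beta_j$ and $\beta_{j'}$ of two tokens that jump in it. Suppose that (6) holds and that the sampler has not yet derailed.

Since $A_i\in W$, the posterior of $\beta_j$ is a fair bit. The sampler draws this bit independently of the other values written in the stage. Its two outcomes give final systems whose right-hand sides differ by $A_i\notin W'$, so at most one of them is solvable.

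By Lemma 6, the derailing probability, averaged over $A$, is at least
$$2^{-10}\,\mathbb P(\text{a critical stage exists}).$$
Some fixed $A$ attains this average.

**Step 3. Finding a critical stage for $r=1$.** Every step with at least $J+1$ jumps has a critical last stage. Lemma 5 with $I=[0,1/2]$, followed by Lemma 3, proves (c).

**Step 4. Finding a critical stage for $r=2$.** Put $w=\sqrt{C_J/n}$, which bounds every $\Delta_k$. In $[0,1/2]$, place $m=\lfloor1/(6w)\rfloor$ consecutive triples of intervals of length $w$. Call a triple *useful* if its first interval contains $J+1$ jumps from a single step and its third interval contains at least $nw/6$ jumps.

In at least half of the triples, the first interval has at most $2K/m$ interior grid points. For small $c_J$, this is at most $a_J(nw)^{1+1/J}$. By Lemma 5 and the Chernoff bound, each such triple is useful with probability at least $0.98$. By Markov's inequality and the Chernoff bound, with probability at least $0.9$ there are at least $m/4$ useful triples, and at least $n/4$ tokens have not jumped by time $1/2$.

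Fix such jump times. For the $l$-th useful triple, choose a step that makes it useful. This step ends no later than the second interval of the triple. Let $n_l$ be the number of tokens that have not jumped by the end of the step, and let $S_l$ be the sum of their signs $\zeta_b$. Then
$$n_l\ge n/4,\qquad n_l-n_{l'}\ge(l'-l)\,nw/6\quad(l<l').$$

Let $E_l$ be the event that $S_l\in\{-1,0\}$ and that the signs of the tokens jumping in the last stage of this step have a nonnegative sum. On $E_l$ that stage is critical. The signs are independent and fair, so the central binomial estimates give
$$\mathbb P(E_l)\asymp n^{-1/2},\qquad \mathbb P(E_l\cap E_{l'})\le Cn^{-1/2}\big((l'-l)nw\big)^{-1/2}.$$

Both $m$ and $nw$ have order $\sqrt n$, with constants depending on $J$. The number of events $E_l$ that occur therefore has mean bounded below and second moment bounded above, by constants depending only on $J$. By the second moment inequality, a critical stage exists with probability at least such a constant. Step 2 and Lemma 3 prove (b). ∎

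### C.3 Proof of Theorem 3

By Lemmas 3 and 4, we may assume that the grid is fine.

**Step 1. Constructing the source and the data.** Let $n=\lfloor D/\log^7D\rfloor$, $\ell=2\lceil C_0\log n\rceil$ and $w=1/\ell$, where $C_0$ is a large absolute constant. Let $P\in[n^4,2n^4)$ be a power of two. Let $A$ be a uniformly random binary matrix of size $n\times2n$.

There are $n$ blocks, each with $L=\ell^2+1+\ell^3$ tokens. Block $b$ has three parts.

- **Groups.** There are $\ell$ groups of $\ell$ tokens. Every token of group $g$ equals $s_{b,g}$ in the source and $s'_{b,g}$ in the data. All labels are independent and uniform on $\{1,\dots,P\}$. Put $u_b=\sum_gs_{b,g}$ and $\alpha_b=\sum_gs'_{b,g}$, both modulo $2$.
- **Key.** One visible token has source value $u_b$. Its data value is an independent fair bit $\beta_b$.
- **Shares.** There are $\ell^3$ visible tokens, all masked in the source. Let $\gamma=A(\alpha,\beta)\in\mathbb F_2^n$. Choose a uniformly random polynomial over $\mathbb F_P$ of degree less than $\ell^3/2$ with constant term $\gamma_b$. The data values are its evaluations at distinct nonzero points.

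By polynomial interpolation, fewer than $\ell^3/2$ shares are uniform and independent of $\gamma_b$, while $\ell^3/2$ shares determine it (Shamir, 1979).

The remaining $D-nL$ tokens equal a fixed symbol in both the source and the data. For each fixed $A$, the source and the data are independent. After the doubling in Lemma 3, the vocabulary has size $O(n^4)\le D^4$.

Define the *reference model* by replacing the data value of every visible token with a single symbol $\star$. Write $\bar x$ for the state obtained from $x$ by the same replacement. The reference model has independent blocks and does not involve $A$.

**Step 2. Computing the posterior.** Call a block *open* if at least $\ell^3/2$ of its shares have jumped. Call a state *balanced* if every group shows exactly two labels and, in every block, at least $\ell/4$ groups show labels of different parities. A possible state $x$ at time $t$ has the following properties.

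**(F1)** If no block is open, each group token has the same posterior as in the reference model at $\bar x$.

**(F2)** If $x$ is balanced and $|t-\frac12|\le3w$, these two posteriors differ by $O(n^{-5})$ in total variation.

**(F3)** Suppose in addition that all blocks are open. Then $x$ determines $\gamma$. It determines $\alpha_b$ if key $b$ has not jumped, and $\beta_b$ if it has. The posterior of the other $n$ bits is within a factor $1\pm o(1)$ of the uniform law on the solutions of $A(\alpha,\beta)=\gamma$.

Property (F1) holds because the displayed shares and the displayed bits $\beta_b$ are independent of the labels.

For (F2), an *orientation* of a group specifies which of its two labels is the source label. If one label appears $v$ times, the two orientations have weights $t^v(1-t)^{\ell-v}$ and $t^{\ell-v}(1-t)^v$. Their ratio lies in $[e^{-13},e^{13}]$. Under every choice of orientations, $u_b+\alpha_b$ equals the sum modulo $2$ of the two labels of each group, over all groups of the block. The state therefore determines this sum exactly.

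Choose the orientations independently according to these weights. Then $u_b$ is a sum modulo $2$ of independent bits, at least $\ell/4$ of which have bias bounded away from one. For large $C_0$, the bit $u_b$ is within $n^{-5}$ of fair. This remains true after conditioning on the orientation of any one group.

The actual posterior of the orientations is this product law reweighted by a nonnegative function of $u=(u_b)_b$. Indeed, the keys and shares depend on the orientations only through $(u,\alpha)$, and $u$ determines $\alpha$. The reweighting therefore changes the law of any one orientation by a factor $1\pm O(n^{-5})$. The same argument applies in the reference model, which proves (F2).

For (F3), a key that has not jumped displays $u_b$ and hence determines $\alpha_b$. Given $\gamma$, the likelihood of the shares is the same for all solutions. The posterior weight of a solution is thus proportional to a product of at most $n$ factors $\frac12\pm n^{-5}$, one for each hidden $\alpha_b$. This proves (F3).

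**Step 3. Controlling the reference flow.** Let $Y(t)$ be the exact flow of the reference model. Call its path *regular* if

- no block is open at time $\frac12-w$,
- all blocks are open at time $\frac12+w$, and
- the state is balanced throughout $[\frac12-w,\frac12+3w]$.

By Hoeffding's inequality, the first two conditions fail with probability at most $2ne^{-2\ell}$.

At a fixed time in the window, the state is unbalanced with probability at most
$$n\ell\big(P^{-1}+2\cdot0.6^\ell\big)+ne^{-\ell/8}=O(\ell n^{-3}).$$
By the incoming flux bound in Step 0 of Appendix B.1, the expected number of jumps into unbalanced states during the window is $O(nL\cdot\ell n^{-3})$. Thus $Y$ is regular with probability $1-o(1)$.

**Step 4. Constructing an auxiliary process.** Define $\tilde X$ as follows. Its initial state, its group tokens and all its jump times are those of $Y$. It calls the network according to the sampler's rule. When a visible token jumps, it receives a fresh draw from its posterior at the latest call.

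Stop $\tilde X$ at time $\frac12+3w$, at the first violation of regularity, or at the first call at an impossible state, whichever comes first. We compare $\tilde X$ with the sampler up to this time using Lemma 1(b). Each token has total rate at most $3$. Consider a token $d$ of block $b$ at a time $t$ in step $k$.

- Freezing the factor $1/(1-t)$ in the Euler sampler changes its rates by $O(\Delta_k)$ in total. For a visible token there is no other difference.
- With probability $O(L\Delta_k)$, block $b$ has already jumped in this step. In that case we bound the difference by $O(1)$.
- Otherwise the block state $Y_b$ is constant on $[t_k,t]$. By (F1) and (F2), the remaining difference for a group token is at most
$$O(n^{-5})+3\int_{t_k}^t\big\|\partial_vp^{d,\mathrm{ref}}_{1|v}(\cdot\mid Y_b(v))\big\|_1\,dv .$$

To bound the integral, let $\chi_1,\dots,\chi_L$ be the Bernoulli$(v)$ indicators that select the data in block $b$ at time $v$. Formula (4) also holds with $s=\sum_i(\chi_i-v)/(v(1-v))$. The integrand therefore has expectation at most $2\mathbb E|s|\le4L$.

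Summing over tokens and steps, the two stopped laws are within total variation distance
$$O\Big(nL^2\sum_k\Delta_k^2+Ln^{-4}\Big)=O\big(C_J\,nL^2/D\big)+o(1)=o(1),\tag{7}$$
uniformly in $A$. Here we used $L^2=O(\log^6D)$.

**Step 5. Derailing.** We have $nw\asymp D/\log^8D$. Apply Lemma 5 to the jump times of the $n$ keys in $Y$, with $I=[\frac12+\frac32w,\frac12+\frac52w]$. For small $c_J$, with probability at least $0.99$, some step contains $J+1$ key jumps in $I$. Since the grid is fine, this step lies inside $(\frac12+w,\frac12+3w)$. At most $J-1$ jumps precede its last stage, so at least two keys $j,j'$ jump in that stage.

Condition on a regular path $Y$ with such a step. This path is independent of $A$. Let $U$ and $U'$ index the hidden bits of (F3) at the start and at the end of the stage. Both sets have size $n$. Let $i$ and $i'$ index $\beta_j$ and $\beta_{j'}$. By Lemma 6, the event (6) has probability at least $2^{-9}$.

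Suppose that (6) holds and that $\tilde X$ has not derailed earlier. Since $A_i\in W$, half of the solutions have $\beta_j=0$. By (F3), each value of $\beta_j$ is drawn with probability at least $1/3$, independently of the other values written in the stage.

Fix those other values. If both choices of $\beta_j$ led to possible states, (F3) would give two solvable systems on the columns $U'$ whose right-hand sides differ by $A_i$. This contradicts $A_i\notin W'$.

Averaged over $A$, the stopped process $\tilde X$ therefore derails with probability at least $(0.99-o(1))\,2^{-9}/3$. By (7), there is a fixed matrix $A$ for which the sampler derails with probability at least $2^{-11}$. Lemma 3 gives $TV(p_T,\hat p_T)\ge2^{-11}/3$. ∎
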